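# Sharp Bounds for Universal Flagged Linear Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many flags a flagged linear system needs in order to fit *every* data set whose outputs are no larger than its inputs. From that number on, the existence of a fit says nothing about the data. Consider $n$ inputs, $m$ outputs and relative error $\epsilon=2^{-L}$. Quantizing each matrix entry takes about $mnL$ flags. We show that the optimal number is

$$(1+o(1))\,\max\Big\{mL,\ \frac{nL}{\log_2(nL)}\Big\}$$

as $\epsilon\to0$, whenever $\log^2 m+\log n=o(L)$. For bounded $m$, we also determine its order of magnitude for all $n$. Thus, to first order, flags are as efficient as unrestricted switching among $2^k$ modes until $n$ reaches $m\log_2(mL)$. Beyond this point, a Diophantine obstruction makes them less efficient. The upper bound rests on a sharp tail estimate for the Erdős–Rényi covering theorem: above the covering threshold, the subset sums of $k$ random elements of $\mathbb Z_p^m$, with $p\ge k$ prime, miss a point with probability only $k^{-(1+o(1))k}$.

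## 1 INTRODUCTION

Flagged linear systems (FLS) were introduced by Berger, Narasimhamurthy and Sankaranarayanan [2] as a structured class of switched models. An FLS with $k$ flags maps an input $x\in\mathbb R^n$ to one of the outputs $(A_0+\sum_{j=1}^kq_jA_j)x\in\mathbb R^m$, with $q_j\in\{-1,1\}$. The flags are not observed, so an identification algorithm may choose them anew for every data point. With enough flags, this freedom alone explains any data.

In this paper, we determine when that happens. We call an FLS *$\epsilon$-universal* if it reproduces every pair $(x,y)$ with $\|y\|\le\|x\|$ up to an error $\epsilon\|x\|$. We seek the least number of flags of such a system. Throughout, $L=\log_2(1/\epsilon)$.

*Example 1.1 (Ten Flags in the Plane).* Let $m=n=2$, let $\|\cdot\|$ be the maximum norm, and let $J$ be the rotation by a right angle. If $\|y\|\le\|x\|$, then complex division gives $y=(aI+bJ)x$ with $|a|,|b|\le\sqrt2$. Take $A_0=0$ and the $2h$ flag matrices $2^{1/2-j}I$ and $2^{1/2-j}J$, for $j=1,\dots,h$. Their signed sums approximate $a$ and $b$ within $2^{1/2-h}$, so this FLS is $2^{3/2-h}$-universal. In particular, one model with ten flags fits all such planar data with relative error below $0.1$.

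The example uses $2L+O(1)$ flags, which is optimal by a volume count. It has no analogue for $m=n=3$: for any three matrices, $\det[B_1x,B_2x,B_3x]$ is odd in $x$ and therefore vanishes at some nonzero input. In general, expanding $r$ fixed matrices in binary costs about $rL$ flags and requires $r\ge\max\{m,n\}$. One might therefore expect each input to cost about $L$ flags.

The main contribution of this paper is to show that the inputs are much cheaper, and to find their exact first-order cost. For all fixed $m$ and $n$, the answer is $(1+o(1))mL$, with no dependence on $n$. When $n$ grows, a second term $nL/\log_2(nL)$ eventually takes over. Specifically, we:

- Formulate the universality problem, prove the lower bounds, and compare flags with unrestricted modes (Sec. 2).
- Construct universal systems that match the lower bounds, using a new tail estimate for random subset sums (Sec. 3).
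- Show that $(1+o(1))mL$ is the threshold for data sets of moderate size, even when the model may depend on the data (Sec. 4).

Our upper bound has two limitations. It is asymptotic, and we make no attempt to obtain useful constants at tolerances such as $\epsilon=0.1$. It also contains an error term that can dominate when $\log^2m$ exceeds $L$.

### 1.1 Related Work

Berger et al. [2] give an identification algorithm for FLS and observe that a switched system with $s$ modes embeds into an FLS with $s$ flags. Lauer [11] bounds the generalization error of switching regression in terms of the number of modes. To our knowledge, the number of flags needed for universality has not been studied.

With real coefficients in place of flags, universality means that the matrices span a *transitive* space; see Davidson et al. [4]. Toeplitz matrices form such a space of dimension $m+n-1$. For $m=n$, dimension $n$ is possible only when $n\in\{1,2,4,8\}$ [3, 9]. Our result shows that this topological restriction has no first-order effect on flags.

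For a single input, universality is a covering problem for subset sums. Erdős and Rényi [7] proved that $\log_2|G|+\log_2\log_2|G|+O(\log(2/\delta))$ random elements cover a finite abelian group $G$ with probability $1-\delta$. Ma and Tang [13] recently showed that a term of order $\log\log|G|$ is needed. Lueker [12] proved a covering theorem on the real line, which Becchetti et al. [1] extended to vectors. Our problem requires covering at about $2^{nL}$ inputs simultaneously. A failure probability exponential in $k$ then yields at best $O((m+n)L)$ flags. We need, and prove, the true superexponential rate.

Several ingredients are borrowed. Exposing the summands one at a time follows [7, 12]. The subadditivity of $|(S+g)\setminus S|$ is a device of Erdős and Heilbronn [6], and our use of it with Fourier analysis is in the spirit of Buser inequalities for abelian Cayley graphs [10]. Lemma 3.2 adapts the disjoint recovery sets used in codes for private information retrieval [8]. The Diophantine lower bound is an application of Dirichlet's pigeonhole argument [5].

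## 2 PROBLEM STATEMENT

*Notation.* Logarithms are in base 2, $\epsilon\in(0,1)$, and $[n]=\{1,\dots,n\}$. As in [2], $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces. Unit vectors are taken in this norm. For an integer $R\ge1$, let $\Gamma_d(R)$ be the set of unit vectors of $\mathbb R^d$ with entries in $R^{-1}\mathbb Z$. It has at most $(3R)^d$ elements, and every unit vector is within $1/R$ of one of them. Subset sums of an indexed family use each index at most once, and include the empty sum.

### 2.1 Universality Problem

The *modes* of an FLS $A_0,\dots,A_k\in\mathbb R^{m\times n}$ are the matrices $A_0+\sum_jq_jA_j$ with $q\in\{-1,1\}^k$. The FLS *fits* a data set with tolerance $\epsilon$ if, for each data point $(x,y)$, some mode $A$ satisfies

$$\|y-Ax\|\le\epsilon\|x\|.\tag{1}$$

A data set is *non-expansive* if all its points satisfy $x\neq0$ and $\|y\|\le\|x\|$.

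*Definition 2.1 (Universal FLS).* An FLS is *$\epsilon$-universal* if it fits every non-expansive data set with tolerance $\epsilon$. We denote by $K=K(m,n,\epsilon)$ the least number of flags of an $\epsilon$-universal FLS.

By homogeneity, it suffices to check (1) for $\|x\|=1$ and $\|y\|\le1$.

*Remark 1.* Allowing $\|y\|\le\rho\|x\|$ amounts to replacing $\epsilon$ by $\epsilon/\rho$. Adding an absolute tolerance $\tau$ to (1), as in [2], does not change $K$, since the data can be scaled up until $\tau$ is negligible.

*Remark 2.* If all inputs had norm one and a prescribed coordinate equal to $1$, then $m\lceil L\rceil$ flags acting on that coordinate would suffice. For linear models, the difficulty is that any given row of a flag matrix vanishes on a whole hyperplane of inputs.

### 2.2 Main Result

Define

$$\Phi=\max\Big\{mL,\ \frac{nL}{\log(nL)}\Big\}.$$

**Theorem 2.2.** *There is an absolute constant $c$ with the following property. For every $\eta>0$ there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $m,n\ge1$,*

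$$\max\{n,(1-\eta)\Phi\}\ \le\ K\ \le\ \Big(1+\eta+c\,\frac{\log^2m}{L}\Big)\Phi+cn .$$

*The upper bound is achieved with $\|A_j\|\le900(mn)^5$ for all $j$. The lower bound assumes no bound on the norms.*

Since $n\le\Phi\log(nL)/L$, we obtain:

**Corollary 2.3.** *Let $\epsilon\to0$, with $m$ and $n$ allowed to depend on $\epsilon$. If $\log^2m+\log n=o(L)$, then $K=(1+o(1))\Phi$. If $\log^2m=O(L)$, then $K=\Theta(n+\Phi)$ with no restriction on $n$.*

### 2.3 Lower Bounds

We start with the bounds given by volume and dimension.

**Proposition 2.4.** *$K\ge mL$ and $K\ge n$.*

*Proof.* For a fixed unit input, $2^k$ cubes of side $2\epsilon$ must cover $[-1,1]^m$. Hence $k\ge mL$. If $k<n$, then some unit input is annihilated by the first rows of $A_1,\dots,A_k$. At that input, the first output takes a single value, which cannot be within $\epsilon$ of both $-1$ and $1$. □

The next bound uses the additive structure of the modes. If there are few flags, then at some input their contributions are all nearly integers, and the outputs leave gaps.

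**Proposition 2.5.** *Let $\epsilon\le1/8$. There is a non-expansive data set with at most $\epsilon^{-n}$ points such that any FLS with $k\ge1$ flags that fits it satisfies $k\log(8k)\ge n(L-3)$.*

*Proof.* Let $Q=\lfloor1/(8\epsilon)\rfloor$. Take the points $(x,0)$ and $(x,e_1/2)$ for all nonzero $x\in\mathbb Z^n$ with $\|x\|\le Q$. There are at most $2(3Q)^n\le\epsilon^{-n}$ of them.

Let $a_j^\top$ be the first row of $A_j$, and suppose that $(Q+1)^n>(8k)^k$. Partition $(\mathbb R/\mathbb Z)^k$ into $(8k)^k$ equal half-open cubes. The map $v\mapsto(a_1^\top v,\dots,a_k^\top v)$ sends two points of $\{0,\dots,Q\}^n$ into the same cube. Their difference $x$ is an input of the data set, and $\operatorname{dist}(a_j^\top x,\mathbb Z)<1/(8k)$ for all $j\in[k]$.

At this input, the first output of every mode is at distance less than $1/8$ from $a_0^\top x+\mathbb Z$. One of the values $0$ and $1/2$ is at distance at least $1/4$ from that set. The corresponding data point has error larger than $1/8\ge\epsilon\|x\|$, a contradiction. Thus $(8k)^k\ge(Q+1)^n\ge2^{n(L-3)}$. □

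If $K\le nL$, Prop. 2.5 gives $K\ge n(L-3)/\log(8nL)$. This inequality is trivial otherwise. Together with Prop. 2.4, it proves the lower bound of Theorem 2.2.

### 2.4 Comparison with Switched Linear Systems

Definition 2.1 applies equally to an arbitrary finite set of modes. Let $M$ be the least number of modes of an $\epsilon$-universal switched linear system.

**Lemma 2.6.** *$mL\le\log M\le m\lceil L\rceil+\log n$.*

*Proof.* The volume bound is unchanged. For the upper bound, take the modes $ve_i^\top$, where $i\in[n]$ and $v$ ranges over an $\epsilon$-dense grid of $2^{m\lceil L\rceil}$ points in $[-1,1]^m$. Given $(x,y)$, choose $i$ with $|x_i|=\|x\|$ and $v$ within $\epsilon$ of $y/x_i$. □

Consequently, when $\log^2m+\log n=o(L)$,

$$\frac{K}{\log M}=(1+o(1))\max\Big\{1,\ \frac{n}{m\log(nL)}\Big\}.$$

This ratio tends to $1$ if and only if $n\le(1+o(1))\,m\log(mL)$.

In the same range, we obtain the cost of converting a switched system into an FLS approximately. If all modes have norm at most $1$, then $(1+o(1))\Phi$ flags fit all the data that the system can generate, however many modes it has. This is optimal, because an FLS that does so for the system built in Lemma 2.6 is $2\epsilon$-universal.

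## 3 CONSTRUCTION

We now prove the upper bound. Given matrices $C_1,\dots,C_h$, the FLS with $A_j=C_j/2$ and $A_0=\sum_jC_j/2$ has the subset sums of the $C_j$ as its modes. We therefore work with subset sums. The construction has three steps:

1. Choose a small family of matrices that supplies a basis of $\mathbb R^m$, and thus a lattice, at every input (Sec. 3.1).
2. Use a few *coarse* flags to generate a large box of points of this lattice (Sec. 3.2).
3. Use random *fine* flags to approximate every output modulo the lattice (Sec. 3.3).

We combine the steps and count the flags in Sec. 3.4.

### 3.1 Finding a Basis

Consider matrices $B_{a,i}\in[-\frac12,\frac12]^{m\times n}$, for $a\in[s]$ and $i\in[3m]$. An *$R$-basis* at a unit input $x$ is an invertible matrix

$$V=[B_{a,i_1}x,\dots,B_{a,i_m}x]\quad\text{with}\quad\|V^{-1}\|\le R .$$

Note that $i_1,\dots,i_m$ are distinct and that $\|V\|\le mn/2$.

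**Lemma 3.1.** *Let $R\ge600(mn)^3$ and $s\ge1$ be integers, and let $X\subseteq\mathbb R^n$ consist of at most $(3R)^{ms}$ unit vectors. The matrices $B_{a,i}$ can be chosen so that every unit input within $1/R$ of $X$ has an $R$-basis.*

The proof is a net argument, given in Appendix A.

### 3.2 Generating Integer Multiples

Binary expansion generates the multiples of $s$ matrices up to $T$ with about $s\log T$ flags. Since we need the multiples of only one of them at a time, we can save a factor $\log s$.

**Lemma 3.2.** *Let $b_1,\dots,b_s$ be vectors in a normed space and let $T\ge1$ be an integer. There is a family of at most*

$$16s\Big(1+\frac{2\log T}{\log(s+1)}\Big)$$

*vectors whose subset sums include $zb_a$ for all $a\in[s]$ and all integers $z$ with $|z|\le T$. The family sums to zero, and its members have norm at most $2\sqrt s\,T\max_a\|b_a\|$.*

*Proof.* By Bertrand's postulate, there is a prime $\ell$ with $\sqrt s<\ell\le2\sqrt s$. Index the vectors by points $P$ of $\mathbb F_\ell^2$, padding with zeros. Let $\mathcal F$ consist of the $\ell^2$ vectors $-b_P$, together with the sum of the $b_P$ along each of the $\ell^2$ non-vertical lines.

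Given $P$ and $0\le z<\ell$, choose $z$ non-vertical lines through $P$. Add their line sums, and add $-b_{P'}$ for each point $P'\ne P$ on these lines. The lines meet only at $P$, so this is a subset sum of $\mathcal F$, and it equals $zb_P$.

Now take the families $\ell^h\mathcal F$ and $-\ell^h\mathcal F$ for $0\le h\le\log T/\log\ell$, and expand $|z|$ in base $\ell$. The size and norm bounds follow from $s+1\le\ell^2\le4s$. □

### 3.3 Covering a Finite Group

The following theorem is the core of the proof.

**Theorem 3.3.** *For every $\eta\in(0,1)$ there is $k_0$ such that the following holds for $k\ge k_0$. Let $p\ge k$ be prime, and let $G=\mathbb Z_p^m$ satisfy $\log|G|\le(1-\eta)k$. If $g_1,\dots,g_k$ are independent and uniform in $G$, then*

$$(2k)^{-k}\ \le\ \mathbb P[\text{the subset sums of }g_1,\dots,g_k\text{ do not cover }G]\ \le\ k^{-(1-\eta)k}.$$

For the lower bound, suppose that all first coordinates lie in $\{0,\dots,\lfloor(p-2)/k\rfloor\}$. This has probability at least $(2k)^{-k}$, and no subset sum then has first coordinate $p-1$.

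For the upper bound, fix an integer $r>3/\eta$ and set

$$b=\lfloor k/r\rfloor,\qquad d=\lceil b/r\rceil,\qquad H=\lfloor k/\log^3k\rfloor,\qquad\sigma=2^{-\log^2k}.$$

In the rest of this subsection, $k$ is large in terms of $r$ and $\eta$. Let $\mu(S)=|S|/|G|$, and let $\Sigma_J$ be the set of subset sums of $(g_j)_{j\in J}$.

We follow the density of the subset sums. Below $\sigma$ and above $1-\sigma$, failure is far less likely than $k^{-k}$. The intermediate range determines the rate, and we will see that a single suitable block of $b$ elements crosses it.

**Lemma 3.4 (Low and High Density).** *Each of the following events has probability at most $2^k\sigma^{b/4}$:*

1. *$\mu(\Sigma_J)<\sigma$, for a fixed $J\subseteq[k]$ with $|J|\ge\log|G|+b$;*
2. *$S+\Sigma_J\ne G$, for a fixed $J$ with $|J|=b$ and a fixed $S$ with $\mu(S)\ge1-\sigma$.*

*Proof.* Reveal the elements $g$ indexed by $J$ one at a time, replacing $S$ by $S\cup(S+g)$. In case 1, start from $S=\{0\}$ and let $U$ denote the current set $S$. In case 2, let $U$ denote its complement. Call a step *poor* if

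$$\mu(U)\le\sigma\quad\text{and}\quad\mu(U\cap(U+g))>\sqrt\sigma\,\mu(U).$$

Given the past, $\mu(U\cap(U+g))$ has mean $\mu(U)^2$. By Markov's inequality, each step is poor with conditional probability at most $\sqrt\sigma$. The probability of at least $b/2$ poor steps is therefore at most $2^k\sigma^{b/4}$. Assume that there are fewer.

In case 1, suppose that the density stays below $\sigma$. Then at least $\log|G|$ steps multiply $|S|$ by at least $2-\sqrt\sigma$. The final density is at least $(1-\sqrt\sigma/2)^k\ge1/2$, a contradiction.

In case 2, each step replaces $U$ by $U\cap(U+g)$. At the end, $\mu(U)\le\sigma^{b/4}<2^{-k}\le1/|G|$, so $U$ is empty. □

*Definition 3.5 (Spread Block).* A set $I$ of $b$ indices is *spread* if, for every nonzero $\xi\in G$, at least $2d$ indices $i\in I$ satisfy $\operatorname{dist}(\xi^\top g_i/p,\mathbb Z)\ge1/H$.

**Lemma 3.6 (Intermediate Density).** *If $I$ is spread, then $\mu(S+\Sigma_I)\ge1-\sigma$ for every $S\subseteq G$ with $\mu(S)\ge\sigma$.*

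*Proof.* We enlarge $S$ greedily, using $d$ distinct indices of $I$. Let $S$ be the current set and let $u=\mu(S)$. We may assume that $u<1$. The gain from replacing $S$ by $S\cup(S+g)$ is

$$f(g)=\tfrac12\,\mu\big(S\,\triangle\,(S+g)\big).$$

The triangle inequality gives $f(hg)\le hf(g)$ for integers $h\ge1$. Let $w_\xi$ be the squared modulus of the normalized Fourier coefficient of $1_S$ at $\xi$. By Parseval's identity,

$$f(g)=\sum_{\xi\ne0}w_\xi\big(1-\cos(2\pi\xi^\top g/p)\big),\qquad\sum_{\xi\ne0}w_\xi=u(1-u).$$

If $\operatorname{dist}(\phi,\mathbb Z)\ge1/H$, then $|\sum_{h=1}^He^{2\pi\mathrm ih\phi}|\le1/|\sin\pi\phi|\le H/2$. In that case, the average of $1-\cos(2\pi h\phi)$ over $h\in[H]$ is at least $1/2$.

Let $I'$ be the set of unused indices of $I$. For each $\xi\ne0$, at least $d$ of them satisfy the inequality of Definition 3.5. Hence

$$H\sum_{i\in I'}f(g_i)\ \ge\ \sum_{i\in I'}\frac1H\sum_{h=1}^Hf(hg_i)\ \ge\ \frac d2\,u(1-u).$$

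Since $|I'|\le b\le rd$, some $i\in I'$ has $f(g_i)\ge\lambda u(1-u)$, where $\lambda=1/(2rH)$. Using this index multiplies the ratio $u/(1-u)$ by at least

$$\frac{1+\lambda(1-u)}{1-\lambda u}\ge1+\lambda .$$

Finally, $\lambda d\ge\log^3k/(4r^3)\ge2\log^2k$, so that $(1+\lambda)^d\ge2^{\lambda d}\ge\sigma^{-2}$. After $d$ steps, $u/(1-u)\ge1/\sigma$, and thus $1-u\le\sigma$. □

*Proof of Theorem 3.3.* Fix disjoint blocks $I_1,\dots,I_r\subseteq[k]$ of size $b$. For $\xi\ne0$, the values $\xi^\top g_i$ are independent and uniform in $\mathbb Z_p$. Each violates the inequality of Definition 3.5 with probability at most $2/H+1/p\le3/H$. A given block therefore fails to be spread with probability at most

$$|G|\,2^b(3/H)^{b-2d}\le4^k(3/H)^{b-2d}.$$

The blocks are independent. Thus the probability that none of $I_1,\dots,I_{r-1}$ is spread is at most

$$4^{rk}(3/H)^{(r-1)(b-2d)}=k^{-((1-1/r)(1-2/r)-o(1))k}.\tag{2}$$

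For $a<r$, let $J_a=[k]\setminus(I_a\cup I_r)$. Since $3b\le\eta k$, we have $|J_a|\ge\log|G|+b$. By Lemma 3.4(1), all the sets $\Sigma_{J_a}$ have density at least $\sigma$, except with probability $(r-1)2^k\sigma^{b/4}$.

If they all do and some $I_a$ with $a<r$ is spread, then Lemma 3.6 shows that $\Sigma_{[k]\setminus I_r}$ has density at least $1-\sigma$. This set is independent of the last block, so Lemma 3.4(2) applies conditionally on it.

The total failure probability is at most (2) plus $r2^k\sigma^{b/4}$. The latter is less than $k^{-2k}$ for large $k$. Since $(1-1/r)(1-2/r)>1-\eta$, the theorem follows. □

### 3.4 Analysis of the Construction

Fix $R$, $s$ and the matrices $B_{a,i}$ of Lemma 3.1. For an integer $k\ge1$, set

$$\alpha=\frac1{nk},\qquad\theta=\frac{\alpha}{m^2n},\qquad T=\frac{3R}{\theta}=3Rm^2n^2k .$$

The modes of our system are the subset sums of the union of two families.

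*Coarse matrices.* For each $i\in[3m]$, take the family given by Lemma 3.2 for $\theta B_{1,i},\dots,\theta B_{s,i}$ and $T$. The total number of these matrices is

$$k_{\rm c}\le48ms\Big(1+\frac{2\log T}{\log(s+1)}\Big).\tag{3}$$

*Fine matrices.* Take $F_1,\dots,F_k$ with independent entries, uniform in $[-\alpha,\alpha]$. Note that $\|F_j\|\le1/k$.

#### 3.4.1 Soundness

We first consider a single input.

**Proposition 3.7.** *Let $k\ge k_0(\eta)$ satisfy*

$$(1-\eta)k\ge m\big(L+\log(2k)\big),\tag{4}$$

*and let $x$ be a unit input with an $R$-basis. With probability at least $1-2^kk^{-(1-\eta)k}$, every $y$ with $\|y\|\le1$ has a mode $A$ such that*

$$\|y-Ax\|\le\epsilon/2\quad\text{and}\quad\|A\|\le2mnR .$$

*Proof.* Let $V=[B_{a,i_1}x,\dots,B_{a,i_m}x]$ be the basis and let $W=\theta V$. Then $\|W\|\le\alpha/(2m)$ and $\|W^{-1}\|\le R/\theta$. Choose a prime $p$ with $k/\epsilon<p\le2k/\epsilon$. Let $G=\mathbb Z_p^m$, and define

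$$\pi(v)=\lfloor pW^{-1}v\rfloor\bmod p\ \in G,\qquad g_j=\pi(F_jx),$$

where the floor is taken entrywise.

We claim that $\mathbb P[g_j=g]\le2/|G|$ for all $g\in G$. Choose $i$ with $|x_i|=1$ and condition on all columns of $F_j$ except the $i$th. Then $F_jx$ is uniform on a cube of side $2\alpha$. The cells $W(z+[0,1)^m)$, $z\in\mathbb Z^m$, tile $\mathbb R^m$, and $\pi^{-1}(g)$ occupies a fraction $1/|G|$ of each. Every cell has diameter at most $\alpha/(2m)$. The cells that meet our cube thus lie in a cube of side $2\alpha(1+\frac1{2m})$. The claim follows from $(1+\frac1{2m})^m<2$.

The $g_j$ are independent, so their joint law is at most $2^k$ times the uniform law. By (4) and Theorem 3.3, their subset sums cover $G$ with the stated probability. Assume that they do.

Given $y$, there are then $J\subseteq[k]$ and $z\in\mathbb Z^m$ such that

$$\lfloor pW^{-1}y\rfloor=\sum_{j\in J}\lfloor pW^{-1}F_jx\rfloor+pz .$$

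Let $v=y-\sum_{j\in J}F_jx$, so that $\|v\|\le2$. Removing the floors gives $\|W^{-1}v-z\|\le k/p<\epsilon$. Hence

$$\|z\|\le2R/\theta+1\le T,\qquad\|v-Wz\|\le\epsilon\|W\|\le\epsilon/2 .$$

Since $i_1,\dots,i_m$ are distinct, $Z=\sum_{\nu=1}^mz_\nu\theta B_{a,i_\nu}$ is a subset sum of the coarse matrices. It satisfies $Zx=Wz$ and $\|Z\|\le3mnR/2$. The mode $A=Z+\sum_{j\in J}F_j$ has both required properties. □

#### 3.4.2 Universality and Number of Flags

We now finish the proof of Theorem 2.2. Let $\eta\le1/6$, and let $L$ be large in terms of $\eta$ only. Set

$$R=600(mn)^3,\qquad s=\lceil n/m\rceil,\qquad X=\Gamma_n(R).$$

By Lemma 3.1, every unit input has an $R$-basis. With $\Lambda=\log(mnL)$, take

$$k=\big\lceil(1+3\eta)\Phi+60(m\Lambda+n)\big\rceil .$$

For large $L$, we have $k\ge k_0(\eta)$ and $2k\le(mnL)^3$. Thus $\log(2k)\le3\Lambda$, and (4) holds.

*Universality.* The failure probability in Prop. 3.7 is at most $2^{-k\omega}$, where $\omega=(1-\eta)\log k-1$. Since $k\ge nL/\log(nL)$ and $k\ge\max\{2m,n\}$, we have, for large $L$,

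$$\omega\ge(1-2\eta)\log(nL)\qquad\text{and}\qquad\omega\ge\tfrac14\log(2mn).$$

Using $(1+3\eta)(1-2\eta)\ge1$, we get

$$k\omega\ge nL+15n\log(2mn).$$

On the other hand, for $R'=\lceil4mnR/\epsilon\rceil$,

$$\log|\Gamma_n(R')|\le n\log\big(14400(mn)^4/\epsilon\big)\le nL+14n\log(2mn).$$

With probability at least $1/2$, the conclusion of Prop. 3.7 therefore holds at all inputs of $\Gamma_n(R')$. Fix such a choice of the fine matrices.

Given a unit input $x$ and an output $y$ with $\|y\|\le1$, choose $x'\in\Gamma_n(R')$ within $1/R'$ of $x$. Let $A$ be the mode provided for $(x',y)$. Then

$$\|y-Ax\|\le\epsilon/2+2mnR/R'\le\epsilon .$$

The system is $\epsilon$-universal, so $K\le k+k_{\rm c}$.

*Number of flags.* We have $ms\le m+n$ and $\log T=O(\Lambda)$. There are two cases.

- If $n>(mL)^2$, then $m\le\sqrt n\le s$ and $\Lambda\le\frac32\log n$. By (3), $k_{\rm c}+60m\Lambda=O(n)$.
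- If $n\le(mL)^2$, then $\Lambda\le3\log(mL)$. Since $m+n\le2\Phi\Lambda/L$, (3) gives $k_{\rm c}+60m\Lambda=O((m+n)\Lambda)=O(\Phi\log^2(mL)/L)$.

All implied constants are absolute, and $\log^2L/L\to0$. In both cases, for large $L$,

$$K\le\Big(1+4\eta+c\,\frac{\log^2m}{L}\Big)\Phi+cn .$$

Replacing $\eta$ by $\eta/4$ gives the stated bound.

*Norms.* By Lemma 3.2, the coarse matrices have norm at most $3Rn\sqrt s\le1800(mn)^5$ and sum to zero. Hence $\|A_j\|\le900(mn)^5$ for $j\ge1$, and $\|A_0\|\le1/2$. This completes the proof of Theorem 2.2. □

## 4 FINITE DATA SETS

In flagged regression, the model is chosen after the data. Let $K_N$ be the least $k$ such that every non-expansive data set with at most $N$ points is fitted, with tolerance $\epsilon$, by *some* FLS with $k$ flags. Clearly $K_N\le K$.

By Prop. 2.5, the lower bound $(1-o(1))nL/\log(nL)$ also holds for $K_N$ once $N\ge\epsilon^{-n}$. For much smaller data sets, only the output term remains.

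**Theorem 4.1.** *Let $\epsilon\to0$ with $\log(mn)=o(L)$, $mL=o(N)$ and $\log N=o(mL)$. Then $K_N=(1+o(1))\,mL$.*

The proof is given in Appendix B. In this regime, $k$ flags achieve a relative error of $2^{-(1-o(1))k/m}$ on arbitrary non-expansive data, including pure noise. A fitting error that decays at this rate is therefore not, by itself, evidence of switching.

For comparison, the cartpole and acrobot experiments of [2] use $k=4$, $m=4$ and $\epsilon=0.1$. There $mL>13$, so these models are well below the universality threshold by Prop. 2.4.

## 5 CONCLUSION

We determined, to first order, the number of flags at which flagged linear systems fit all non-expansive data. It is the larger of a volume term, which depends on the outputs, and a Diophantine term, which depends on the inputs. Two questions remain. The first is whether the condition $\log^2m=o(L)$ can be relaxed to $\log m=o(L)$. The second concerns the excess $K-mL$ in fixed dimensions. It is bounded for $m=n=2$ by Example 1.1, and we do not know whether it is bounded for $m=n=3$.

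## REFERENCES

[1] L. Becchetti, A. C. W. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale, and L. Trevisan. 2022. On the multidimensional random subset sum problem. arXiv:2207.13944.

[2] G. O. Berger, M. Narasimhamurthy, and S. Sankaranarayanan. 2024. Algorithms for identifying flagged and guarded linear systems. In *HSCC '24*. ACM.

[3] R. Bott and J. Milnor. 1958. On the parallelizability of the spheres. *Bull. Amer. Math. Soc.* 64, 87–89.

[4] K. R. Davidson, L. W. Marcoux, and H. Radjavi. 2007. Transitive spaces of operators. arXiv:0706.2449.

[5] G. L. Dirichlet's approximation theorem, as presented in W. M. Schmidt. 1980. *Diophantine Approximation*. Lecture Notes in Mathematics 785. Springer.

[6] P. Erdős and H. Heilbronn. 1964. On the addition of residue classes mod $p$. *Acta Arith.* 9, 149–159.

[7] P. Erdős and A. Rényi. 1965. Probabilistic methods in group theory. *J. Analyse Math.* 14, 127–138.

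[8] A. Fazeli, A. Vardy, and E. Yaakobi. 2015. PIR with low storage overhead: coding instead of replication. arXiv:1505.06241.

[9] M. A. Kervaire. 1958. Non-parallelizability of the $n$-sphere for $n>7$. *Proc. Nat. Acad. Sci. USA* 44, 280–283.

[10] B. Klartag, G. Kozma, P. Ralli, and P. Tetali. 2016. Discrete curvature and abelian groups. *Canad. J. Math.* 68, 655–674.

[11] F. Lauer. 2017. Error bounds for piecewise smooth and switching regression. arXiv:1707.07938.

[12] G. S. Lueker. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 51–62.

[13] J. Ma and Q. Tang. 2026. An Erdős problem on random subset sums in finite abelian groups. arXiv:2602.05768.

## A PROOF OF LEMMA 3.1

Choose all entries of the $B_{a,i}$ independently and uniformly in $[-\frac12,\frac12]$, and let $\delta=mn/R$. For unit vectors $u'$ and $x'$, some entry of $B_{a,i}$ has coefficient $\pm1$ in $u'^\top B_{a,i}x'$. Hence

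$$\mathbb P\big[|u'^\top B_{a,i}x'|\le2\delta\big]\le4\delta .$$

Call $a$ *bad* for $x'\in X$ if there is $u'\in\Gamma_m(R)$ with $|u'^\top B_{a,i}x'|\le2\delta$ for all $i\in[3m]$. This has probability at most

$$(3R)^m(4\delta)^{3m}=\big(192(mn)^3/R^2\big)^m<(3R)^{-m}.$$

These events are independent for different $a$, and $|X|\le(3R)^{ms}$. We can thus fix the matrices so that every $x'\in X$ has an index $a$ that is not bad.

Let $x$ be a unit input within $1/R$ of $x'\in X$, and take such an $a$. If $u$ is a unit vector and $u'\in\Gamma_m(R)$ is within $1/R$ of it, then

$$|u^\top B_{a,i}x-u'^\top B_{a,i}x'|\le mn\cdot\frac12\cdot\frac2R=\delta .$$

By homogeneity,

$$\max_i|u^\top B_{a,i}x|\ge\delta\|u\|\quad\text{for all }u\in\mathbb R^m.\tag{5}$$

In particular, the vectors $B_{a,i}x$ span $\mathbb R^m$. Choose $m$ of them whose determinant is largest in absolute value, and let $V$ be the matrix they form. By Cramer's rule, $\|V^{-1}B_{a,i}x\|\le1$ for all $i$. Applying (5) to the rows of $V^{-1}$ shows that all entries of $V^{-1}$ are at most $1/\delta$ in absolute value. Therefore $\|V^{-1}\|\le m/\delta\le R$. □

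## B PROOF OF THEOREM 4.1

*Upper bound.* Rescale each data point so that its input is a unit vector, and let $X$ be the set of inputs. Fix $\eta\le1/6$. Apply the construction of Sec. 3.4 with

$$s=1,\qquad R=600(mn)^3\lceil N^{1/m}\rceil,\qquad k=\lceil(1+3\eta)mL\rceil .$$

Lemma 3.1 applies because $N\le(3R)^m$. For small $\epsilon$, condition (4) holds because $\log(2k)=o(L)$. Moreover, $N2^kk^{-(1-\eta)k}<1$ because $\log N=o(k)$. By Prop. 3.7 and a union bound, some choice of the fine matrices fits all the data. By (3),

$$k_{\rm c}=O(m\log T)=O\big(m\log(mnL)+\log N\big)=o(mL).$$

Since $\eta$ is arbitrary, $K_N\le(1+o(1))mL$.

*Lower bound.* Let all $N$ inputs equal $e_1$, and draw the outputs independently and uniformly from $[-1,1]^m$. Fix one of the $2^{kN}$ assignments of flag values to the data points. Let $E\subseteq\mathbb R^N$ be the span of the all-ones vector and the $k$ sequences of flag values. Whatever the matrices are, the sequence of predictions for each output coordinate lies in $E$.

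Since $\dim E\le k+1$, the set $\{v\in E:\|v\|\le2\}$ has an $\epsilon$-net with at most $(5/\epsilon)^{k+1}$ points. A point of $[-1,1]^N$ within $\epsilon$ of $E$ is within $2\epsilon$ of this net. For a uniform point, this has probability at most $(5/\epsilon)^{k+1}(2\epsilon)^N$.

The $m$ output coordinates are independent. If $k=K_N$, then a fit always exists, so

$$1\le2^{kN}(5/\epsilon)^{m(k+1)}(2\epsilon)^{mN}.$$

Taking logarithms gives $kN+m(k+1)(L+3)\ge mN(L-1)$. Hence

$$K_N+1\ge\frac{m(L-1)}{1+m(L+3)/N}=(1-o(1))\,mL.\qquad\square$$
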